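\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ur}{\underline{\mathbf R}}
\newcommand{\BC}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\ot}{\otimes}
\newcommand{\ww}{\wedge}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title[Rows, columns, and border rank]
{Rows, columns, and the border rank\\ of $2\times2$ matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Landsberg's theorem that the multiplication of
$2\times2$ matrices has border rank seven. It is valid over every
algebraically closed field. We start from two rank conditions used by Conner,
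Harper and Landsberg, and show that they are incompatible by comparing the rows
and columns of $2\times2$ matrices of polynomials in one variable. The proof
uses no computer, no representation theory and no case distinctions, and the
largest matrix it computes with is $2\times2$.
\end{abstract}

\maketitle

\section{Introduction}

Two $2\times2$ matrices can be multiplied with seven multiplications, and six
do not suffice even approximately. We show that the second statement follows
from a dimension count.

\subsection{Rank and border rank}

Fix an algebraically closed field $K$, for example $K=\BC$. All spans and
dimensions are taken over $K$. Let $X=(x_{ij})$ and $Y=(y_{jk})$ be $2\times2$
matrices of variables, and let $A$ and $B$ be the four-dimensional spaces of
linear forms in $X$ and in $Y$. Then $A\ot B$ is the space of bilinear forms
$f(X,Y)$. We call a form $a(X)b(Y)$ a {\it product}.

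A tensor $T\in A\ot B\ot K^4$ is a list of four bilinear forms, its
{\it components}. It has {\it rank} at most $r$ if its components lie in the
span of $r$ products. Its {\it border rank} $\ur(T)$ is at most $r$ if it lies
in the Zariski closure of the set of tensors of rank at most $r$. Over $\BC$,
this closure contains every limit of such tensors. The matrix multiplication
tensor $M_2$ is the tensor whose components are the four entries of $XY$.

\subsection{Results}

We give a new proof of the following theorem, due over $\BC$ to Strassen
\cite{Str69} (upper bound) and Landsberg \cite{Lan} (lower bound).

\begin{theorem}\label{thm:main}
Over any algebraically closed field, $\ur(M_2)=7$.
\end{theorem}

Here is the plan for the lower bound. If $\ur(M_2)\le6$, the entries of $XY$
lie in a six-dimensional space of bilinear forms that satisfies two rank
conditions (Section~\ref{sec:test}). We evaluate these forms on a
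one-parameter family of matrices with $XY=0$. The entries of $XY$ disappear,
and a two-dimensional space of $2\times2$ polynomial matrices remains. One rank
condition forces all their rows onto a line, and the other forces all their
columns onto a line. A two-dimensional space of matrices cannot have both
properties (Section~\ref{sec:zero}).

The only outside result we use is the standard fact that if $G$ is a
projective variety and $V$ is an affine space, then the projection
$V\times G\to V$ maps Zariski closed sets to Zariski closed sets
\cite[Ch.~1, \S5.2]{Sha}.

\subsection{Other methods for the lower bound}

After Landsberg's geometric proof, Hauenstein, Ikenmeyer and Landsberg
\cite{HIL} found by computer a polynomial of degree $20$ that separates $M_2$
from the tensors of border rank at most six. Proofs that can be checked by hand
were given by Conner, Harper and Landsberg \cite{CHL}, using the border
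apolarity of Buczy\'nska and Buczy\'nski \cite{BB}, and by Dole\v{z}\'alek and
Micha{\l}ek \cite{DM}, using a nonlinear flattening.

The closest earlier work is \cite{CHL}, and the two rank conditions are taken
from there. Our contribution is the row and column argument, which excludes all
candidate spaces at once. It replaces the reduction to Borel fixed spaces,
their classification, and the rank computation for each of them.
Section~\ref{sec:review} gives a detailed comparison.

\subsection{Wedge products of forms}

For $a\in A$, $b\in B$ and $f\in A\ot B$, define trilinear forms
\begin{align*}
(a\ww f)(X,X',Y)&=a(X)f(X',Y)-a(X')f(X,Y),\\
(f\ww b)(X,Y,Y')&=f(X,Y)b(Y')-f(X,Y')b(Y).
\end{align*}
For a subspace $E\subset A\ot B$, let $A\ww E$ be the span of the forms
$a\ww f$ with $a\in A$ and $f\in E$. Define $E\ww B$ in the same way. We write
$E_0$ for the four-dimensional space spanned by the entries of $XY$, and
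$e_{ik}$ for the $2\times2$ matrix units.

\section{Deciding what to test}\label{sec:test}

The two lemmas of this section are known over $\BC$. The first is the dual form
of the $(210)$ and $(120)$ tests of \cite[\S3]{CHL}. The second computes a
Koszul flattening of $M_2$, as in \cite{LO}, by a commutator argument in the
spirit of \cite{Str83}. We prove both.

\begin{lemma}\label{lem:18}
If $\ur(T)\le6$, then the components of $T$ lie in a six-dimensional space
$E\subset A\ot B$ with
\begin{equation}\label{eq:18}
\dim(A\ww E)\le18\qquad\text{and}\qquad\dim(E\ww B)\le18 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $T$ has rank at most six. Since products span $A\ot B$, its
components lie in a space $E$ with a basis of exactly six products. For such a
product $f=a(X)b(Y)$ we have $a\ww f=0$ and $f\ww b=0$. So each basis element
contributes at most $4-1=3$ to either dimension, and \eqref{eq:18} holds.

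Now let $G$ be the Grassmannian of six-dimensional subspaces of $A\ot B$. The
pairs $(T,E)$ such that $E\in G$ contains the components of $T$ and satisfies
\eqref{eq:18} form a Zariski closed set, because on each chart of $G$ these
conditions are given by the vanishing of minors. As $G$ is projective, the
tensors $T$ occurring in such pairs form a closed set. It contains all tensors
of rank at most six, hence all tensors of border rank at most six.
\end{proof}

The entries of $XY$ already use up $16$ of these $18$ dimensions.

\begin{lemma}\label{lem:16}
$\dim(A\ww E_0)=\dim(E_0\ww B)=16$.
\end{lemma}

\begin{proof}
Suppose that $\sum_{i,k}a_{ik}\ww(XY)_{ki}=0$ with $a_{ik}\in A$. The first
claim is that all $a_{ik}$ vanish. Put $L(X)=(a_{ik}(X))$. The relation says
$\tr\bigl((L(X)X'-L(X')X)Y\bigr)=0$ for all $X,X',Y$, that is,
\[
L(X)X'=L(X')X .
\]
Taking $X'=I$ gives $L(X)=L(I)X$, and therefore $L(I)(XX'-X'X)=0$. The
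commutator $e_{12}e_{21}-e_{21}e_{12}=e_{11}-e_{22}$ is invertible, so
$L(I)=0$ and $L=0$. The second claim follows by the substitution
$(X,Y)\mapsto(Y^{\mathsf T},X^{\mathsf T})$, which preserves $E_0$ and
exchanges the roles of $A$ and $B$.
\end{proof}

\section{Forms on pairs of matrices with product zero}\label{sec:zero}

\subsection{Polynomial matrices}

Let $t$ be a variable and set
\[
X_1=\begin{pmatrix}1&t\\0&0\end{pmatrix},\quad
X_2=\begin{pmatrix}0&0\\1&t\end{pmatrix},\quad
Y_1=\begin{pmatrix}-t&0\\1&0\end{pmatrix},\quad
Y_2=\begin{pmatrix}0&-t\\0&1\end{pmatrix},
\]
so that $X_iY_k=0$ for all $i,k$. To $f\in A\ot B$ attach the matrix
\[
\hat f=\begin{pmatrix}f(X_1,Y_1)&f(X_1,Y_2)\\
f(X_2,Y_1)&f(X_2,Y_2)\end{pmatrix},
\]
with entries in $K[t]$. The linear map $f\mapsto\hat f$ kills $E_0$. It sends
$x_{i1}y_{2k}$, $x_{i2}y_{2k}$, $x_{i2}y_{1k}$ to $e_{ik}$, $te_{ik}$,
$-t^2e_{ik}$, so its rank is at least $12=16-4$. Hence
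\begin{equation}\label{eq:ker}
\hat f=0\quad\Longleftrightarrow\quad f\in E_0 .
\end{equation}

\subsection{Rows and columns}

\begin{lemma}\label{lem:key}
Let $E\subset A\ot B$ be a subspace that strictly contains $E_0$. Let
$\cR\subset K[t]^2$ be the span of the rows of all the matrices $\hat f$ with
$f\in E$, and let $\cC\subset K[t]^2$ be the span of their columns. Then
\[
\dim(A\ww E)\ge17+\dim\cR\qquad\text{and}\qquad\dim(E\ww B)\ge17+\dim\cC .
\]
\end{lemma}

\begin{proof}
Evaluating a trilinear form at $(X_1,X_2,Y_1)$ and at $(X_1,X_2,Y_2)$ defines
a linear map $\varphi\colon A\ww E\to K[t]^2$, with
\[
\varphi(a\ww f)=a(X_1)\row_2\hat f-a(X_2)\row_1\hat f .
\]
For $a=x_{11},x_{12},x_{21},x_{22}$, the pair $(a(X_1),a(X_2))$ is $(1,0)$,
$(t,0)$, $(0,1)$, $(0,t)$. So the image of $\varphi$ is $\cR+t\cR$. Its kernel
contains $A\ww E_0$, and Lemma~\ref{lem:16} gives
\begin{equation}\label{eq:growth}
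\dim(A\ww E)\ge16+\dim(\cR+t\cR).
\end{equation}
By \eqref{eq:ker}, $\cR\ne0$. If $\rho\in\cR$ has the largest possible degree
in $t$, then $t\rho\notin\cR$. Thus $\dim(\cR+t\cR)\ge1+\dim\cR$, which proves
the first inequality.

For the second, evaluate at $(X_1,Y_1,Y_2)$ and at $(X_2,Y_1,Y_2)$. This sends
$f\ww b$ to $b(Y_2)\col_1\hat f-b(Y_1)\col_2\hat f$, so it maps $E\ww B$ onto
$\cC+t\cC$ and kills $E_0\ww B$. The same count applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that $\ur(M_2)\le6$, and let $E\supset E_0$ be the six-dimensional
space given by Lemma~\ref{lem:18}. By Lemma~\ref{lem:key},
\[
\dim\cR\le1\qquad\text{and}\qquad\dim\cC\le1 .
\]
By \eqref{eq:ker}, the space $\hat E=\{\hat f\mid f\in E\}$ has dimension two.
In particular $\cR$ is a line, spanned by a row $(p,q)\neq0$, and $\hat E$ lies
in the span of
\[
\begin{pmatrix}p&q\\0&0\end{pmatrix}\qquad\text{and}\qquad
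\begin{pmatrix}0&0\\p&q\end{pmatrix}.
\]
Being two-dimensional, $\hat E$ contains both matrices. Their columns span a
space of dimension at least two, contradicting $\dim\cC\le1$. Hence
$\ur(M_2)\ge7$.

The upper bound is Strassen's identity \cite{Str69}, which holds over every
field:
\[
XY=\begin{pmatrix}m_1+m_4-m_5+m_7&m_3+m_5\\
m_2+m_4&m_1-m_2+m_3+m_6\end{pmatrix},
\]
where
\begin{gather*}
m_1=(x_{11}+x_{22})(y_{11}+y_{22}),\qquad m_2=(x_{21}+x_{22})y_{11},\\
m_3=x_{11}(y_{12}-y_{22}),\qquad m_4=x_{22}(y_{21}-y_{11}),\qquad
m_5=(x_{11}+x_{12})y_{22},\\
m_6=(x_{21}-x_{11})(y_{11}+y_{12}),\qquad
m_7=(x_{12}-x_{22})(y_{21}+y_{22}).
\end{gather*}
This completes the proof.\qed

\begin{example}
Let $E$ be the span of $m_1,\dots,m_7$. The rows of $\hat m_1$ are $v=(-t,1)$
and $tv$, and the first row of $\hat m_5$ is $w=(0,1+t)$. So $\cR+t\cR$
contains the five independent vectors $v,tv,t^2v,w,tw$, and \eqref{eq:growth}
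gives $\dim(A\ww E)\ge21$. Seven products contribute at most $7\cdot3=21$, so
Strassen's algorithm attains \eqref{eq:growth} with equality.
\end{example}

\section{Review of the earlier proofs}\label{sec:review}

The proofs reviewed here are all written over $\BC$. The original one
\cite{Lan} is a long case analysis of the ways in which six rank one tensors
can degenerate. The proof in \cite{HIL} needs a computer to verify that its
polynomial vanishes in border rank six.

Conner, Harper and Landsberg \cite[\S5]{CHL} also show that no six-dimensional
$E\supset E_0$ satisfies \eqref{eq:18}. They use a fixed point theorem for
solvable groups to assume that $E$ is fixed by a Borel subgroup of the symmetry
group of $M_2$. They then find three such spaces from a weight diagram, and
compute the ranks of $40\times24$ or $24\times24$ matrices. In
\cite[\S7]{CHL} they shorten the rank computations with representation theory.
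The two projections we use occur in their paper in invariant form. Writing
$A=U^*\ot V$ and $B=V^*\ot W$, the map $f\mapsto\hat f$ is the projection onto
$U^*\ot\mathfrak{sl}(V)\ot W$, and $\varphi$ is the projection onto
$\Lambda^2U^*\ot S^3V\ot W$. Realizing such maps through multiplication of
polynomials is a device of Landsberg and Ottaviani \cite{LO}.

What makes the normalization of $E$ unnecessary is that the image of $\varphi$
is $\cR+t\cR$ for every $E$, so that its dimension can be bounded by looking at
degrees. In suitable bases, the three spaces of \cite{CHL} have $\hat E$ equal
to $\langle e_{11},e_{12}\rangle$, $\langle e_{11},e_{21}\rangle$ and
$\langle e_{11},te_{11}\rangle$. For these, \eqref{eq:growth} and its analogue
for columns give the numbers $20$, $20$ and $19$ computed there.

Dole\v{z}\'alek and Micha{\l}ek \cite[Cor.~3.9 and Prop.~5.1]{DM} attach to a
tensor its tangency flattening, a $64\times64$ matrix with quadratic entries
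whose rank is at most $60$ in border rank six. For $M_2$ they decompose this
matrix into an identity block of size $48$ and four $4\times4$ blocks of
determinant $-3$. They also record Landsberg's observation that representation
theory simplifies this step. The corresponding computations in our proof are
the commutator in Lemma~\ref{lem:16} and the substitution of $X_i$ and $Y_k$.
They work in every characteristic, whereas the $4\times4$ blocks become
singular in characteristic three. On the other hand, \cite{HIL} and \cite{DM}
exhibit explicit polynomials that vanish in border rank six and not at $M_2$,
which our argument does not do.

\end{document}
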